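\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, mathtools, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Bout}{\boldsymbol{S}^{\rightarrow}}
\newcommand{\Bin}{\boldsymbol{S}^{\leftarrow}}
\newcommand{\Mout}{\boldsymbol{S}_{\mathrm{M}}^{\rightarrow}}
\newcommand{\Minn}{\boldsymbol{S}_{\mathrm{M}}^{\leftarrow}}
\newcommand{\und}{\underline}
\newcommand{\rev}{\mathrm{R}}

\begin{document}

\title{A Short Solution to the Reconstruction Problem in the
Duplication-Loss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tandem-duplication-random-loss (TDRL) operation splits a permutation into
two subsequences and concatenates them. Kova\v{c}evi\'{c}, Brdar, and
Crnojevi\'{c} showed that two different permutations of $n \geq 2$ symbols
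have at most $2^{n-1}$ common outputs under one such operation, and that
this bound is attained. We give a proof of a few lines, in which their
induction is replaced by a look at the relative order of two symbols. The
proof also shows that a permutation can be recovered from any $2^{n-1}+1$
distinct outputs by majority vote. Combined with a classical count from the
theory of card shuffling, it further gives the largest intersection of two
TDRL balls of any given radius, when the duplications are of unrestricted
width.
\end{abstract}

\section{Introduction}

Tandem duplication followed by random loss (TDRL) is one of the mechanisms
used to explain changes of gene order in mitochondrial genomes. Its
combinatorics has been developed in, e.g., \cite{chaudhuri, bouvel, bernt}.
Motivated by data storage in DNA, Kova\v{c}evi\'{c}, Brdar, and
Crnojevi\'{c} \cite{kbc} treated TDRL operations as channel errors and
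solved Levenshtein's reconstruction problem \cite{levenshtein} for one such
error. Their main result \cite[Thm~4]{kbc} is that, for permutations of
$n \geq 2$ symbols, the largest intersection of two balls of radius one with
different centers has $2^{n-1}$ elements.

The only earlier proof known to us is the inductive one in \cite{kbc}. The
purpose of this note is to give a direct proof (Theorem~\ref{thm:N}), which
uses nothing but the definition of a TDRL operation. Two different
permutations disagree on the order of some pair of symbols, so any common
output reverses this pair with respect to one of them, and only a quarter of
the $2^n$ ways of performing the operation reverse a given pair. The same
idea yields a decoder (Corollary~\ref{cor:majority}) and a formula for balls
of any radius (Theorem~\ref{thm:Nt}), neither of which is given in
\cite{kbc}. For completeness we also derive the ball sizes and the
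corresponding results for mirror operations. The counts of reversible and of
bounded-width operations in \cite{kbc} are not revisited.

Our argument is modeled on Levenshtein's treatment of substitution errors
\cite{levenshtein}, where reconstruction is done by a majority vote in each
coordinate. Here the relative orders of pairs serve as coordinates, as they
do in Kendall's $\tau$-metric, for which reconstruction was studied in
\cite{yaakobi}. Counting the ways to reverse a given pair is also a familiar
step in the study of inversions after a riffle shuffle; see, e.g.,
\cite{fulman, islak}.

\subsection*{Notation and Terminology}

Throughout, $n \geq 2$ and $[n] \coloneqq \{1,\ldots,n\}$. We write $\Pi(n)$
for the set of sequences $\pi = (\pi_1,\ldots,\pi_n)$ that contain each
symbol of $[n]$ exactly once, and $x <_\pi y$ if the symbol $x$ stands before
the symbol $y$ in $\pi$. For $A \subseteq [n]$, the subsequence of $\pi$
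formed by the symbols of $A$ is denoted by $\pi[A]$, and
$\bar{A} \coloneqq [n] \setminus A$. Juxtaposition of sequences means
concatenation. An index $i < n$ is a \emph{descent of $\tau \in \Pi(n)$ with
respect to $\pi$} if $\tau_{i+1} <_\pi \tau_i$.

\section{TDRL Permutations}

In a TDRL operation, the sequence $\pi$ is written twice in a row and one
occurrence of each symbol is erased. If $A$ is the set of symbols that
survive in the first copy, the output is
\begin{equation}
  T_A(\pi) \coloneqq \pi[A]\,\pi[\bar{A}] .
\end{equation}

\begin{example}
For $\pi = (3,1,4,5,2)$ and $A = \{1,2,5\}$, with the surviving symbols
underlined, we have
\[
  3\ \und{1}\ 4\ \und{5}\ \und{2} \mid \und{3}\ 1\ \und{4}\ 5\ 2
  \quad\longrightarrow\quad 1\ 5\ 2\ 3\ 4 .
\]
\end{example}

The ball of radius one around $\pi$ is
$\Bout(\pi) \coloneqq \{T_A(\pi) : A \subseteq [n]\}$. We also put
$\Bin(\pi) \coloneqq \{\rho : \pi \in \Bout(\rho)\}$.

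\subsection{Counting TDRL Operations}

We begin with the size of a ball, although the proof of the main theorem
does not depend on it.

\begin{theorem}[{\cite[Thm~2]{kbc}}]
\label{thm:S}
For every $\pi \in \Pi(n)$,
$|\Bout(\pi)| = |\Bin(\pi)| = 2^n - n$.
\end{theorem}
\begin{IEEEproof}
We have $T_A(\pi) = \pi$ exactly for the $n+1$ sets
$A = \{\pi_1,\ldots,\pi_r\}$, $0 \leq r \leq n$. For any other $A$, the
output $\tau = T_A(\pi)$ has a descent with respect to $\pi$, and the only
possible descent is $|A|$. Thus $\tau$ determines $|A|$, and with it
$A = \{\tau_1,\ldots,\tau_{|A|}\}$. This gives $1 + 2^n - (n+1)$ outputs.

By renaming the symbols, all the sets $\Bin(\pi)$ have the same size.
Counting the pairs $(\rho,\pi)$ with $\pi \in \Bout(\rho)$ in two ways shows
that this size is also $2^n - n$.
\end{IEEEproof}

\subsection{The Reconstruction Problem}

Suppose that a receiver sees several distinct elements of $\Bout(\pi)$ and
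has to identify $\pi$. It can be left in doubt only if all of them also lie
in a second ball, so the relevant quantity is
\begin{equation}
\label{eq:N}
  N(n) \coloneqq \max_{\substack{\pi,\rho \in \Pi(n) \\ \pi \neq \rho}}
  \big| \Bout(\pi) \cap \Bout(\rho) \big| .
\end{equation}

\begin{theorem}[{\cite[Thm~4]{kbc}}]
\label{thm:N}
$N(n) = 2^{n-1}$ for all $n \geq 2$.
\end{theorem}
\begin{IEEEproof}
Given $\pi \neq \rho$, choose symbols $x, y$ with $x <_\pi y$ and
$y <_\rho x$. The sequence $T_A(\pi)$ has $y$ before $x$ only if $y \in A$
and $x \notin A$, and there are $2^{n-2}$ such sets $A$. So at most
$2^{n-2}$ elements of $\Bout(\pi)$ have $y$ before $x$. Likewise, at most
$2^{n-2}$ elements of $\Bout(\rho)$ have $x$ before $y$. Every common element
is of one of these two kinds, whence $N(n) \leq 2^{n-1}$.

For equality, split $(2,\ldots,n)$ into two possibly empty subsequences
$\alpha, \beta$. The $2^{n-1}$ sequences $\alpha\,1\,\beta$ so obtained are
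distinct, because $\alpha$ is the part before the symbol $1$. Each is an
output of $(1,2,\ldots,n)$ when read as $(\alpha)(1\,\beta)$, and an output
of $(2,\ldots,n,1)$ when read as $(\alpha\,1)(\beta)$.
\end{IEEEproof}
\vspace{1mm}

The extremal pair is the one used in \cite{kbc}; what is new is the proof of
the upper bound. In \cite{kbc}, that bound is obtained by deleting a symbol
from both centers, deleting a bit from the binary patterns that encode the
sets $A$, and applying induction on $n$. This involves passing from many
distinct patterns to many distinct outputs, a step that needs additional
care because different patterns can give the same output. Above, the sets
$A$ are counted only to bound the number of outputs from above, so such
coincidences do no harm.

For $n \geq 3$ a ball has more than $2^{n-1}$ elements, and the proof tells
the receiver what to do with them.

\begin{corollary}
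\label{cor:majority}
Let $n \geq 3$, and let $\boldsymbol{Y}$ consist of $2^{n-1}+1$ distinct
elements of $\Bout(\pi)$. For any two different symbols $x, y$, we have
$x <_\pi y$ if and only if $x$ stands before $y$ in more than half of the
sequences in $\boldsymbol{Y}$. In particular, $\boldsymbol{Y}$ determines
$\pi$.
\end{corollary}
\begin{IEEEproof}
At most $2^{n-2} < |\boldsymbol{Y}|/2$ elements of $\Bout(\pi)$ disagree with
$\pi$ on the order of $x$ and $y$.
\end{IEEEproof}

\subsection{Repeated TDRL Operations}

We now show that the argument is not limited to radius one. Let
$\Bout_t(\pi)$ be the set of sequences reachable from $\pi$ by $t$ TDRL
operations (equivalently, by at most $t$, since $T_\emptyset(\pi) = \pi$).
Define $N_t(n)$ as in \eqref{eq:N}, with $\Bout_t$ in place of $\Bout$, and
put $q \coloneqq 2^t$.

We use the description of repeated TDRL operations as a radix sort
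\cite{chaudhuri}, which is also the description of repeated inverse riffle
shuffles \cite{bayer}. For a labeling $w \colon [n] \to [m]$, let
\[
  \pi^w \coloneqq \pi[w^{-1}(1)] \cdots \pi[w^{-1}(m)] .
\]
In other words, the symbols are sorted by label, with ties broken by
$<_\pi$. We have $T_A(\pi^w) = \pi^{w'}$, where $w' = w$ on $A$ and
$w' = w + m$ on $\bar{A}$, and every $w' \colon [n] \to [2m]$ arises in this
way. Starting from $m = 1$ and doubling $t$ times, we get
\begin{equation}
\label{eq:radix}
  \Bout_t(\pi) = \big\{ \pi^w : \ w \colon [n] \to [q] \big\} .
\end{equation}

The next lemma takes the place of the count $2^{n-2}$. The enumeration of
labelings by descents in its proof is that of Bayer and Diaconis
\cite{bayer}.

\begin{lemma}
\label{lem:R}
Let $t \geq 1$ and $x <_\pi y$. The number of elements of $\Bout_t(\pi)$ that
have $y$ before $x$ is
\[
  R \coloneqq \sum_{m=2}^{q} (-1)^{q-m} \binom{n}{q-m} \binom{m}{2} m^{n-2} .
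\]
In particular, it does not depend on $\pi$, $x$, or $y$.
\end{lemma}
\begin{IEEEproof}
Let $\tau \in \Pi(n)$ have $d = d(\tau)$ descents with respect to $\pi$. Then
$\pi^w = \tau$ if and only if $w(\tau_1) \leq \cdots \leq w(\tau_n)$, with
strict inequality at each descent. Subtracting from $w(\tau_i)$ the number of
descents smaller than $i$ identifies these labelings $w \colon [n] \to [m]$
with the nondecreasing sequences of length $n$ over $[m-d]$. Their number is
therefore $\binom{n+m-d-1}{n}$ if $m > d$, and zero otherwise. In both cases
it is the coefficient of $z^m$ in $z^{d+1}/(1-z)^{n+1}$. By
\eqref{eq:radix}, it follows that $\tau \in \Bout_t(\pi)$ if and only if
$d(\tau) < q$.

On the other hand, $\pi^w$ has $y$ before $x$ if and only if $w(y) < w(x)$,
which holds for $\binom{m}{2} m^{n-2}$ labelings $w \colon [n] \to [m]$.
Grouping these labelings by their output gives the identity of formal power
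series
\[
  \sum_{\tau :\, y <_\tau x} \frac{z^{d(\tau)+1}}{(1-z)^{n+1}}
  = \sum_{m \geq 2} \binom{m}{2} m^{n-2} z^m .
\]
Multiply by $(1-z)^n$ and take the coefficient of $z^q$. The left side yields
the number of $\tau$ with $y <_\tau x$ and $d(\tau) < q$, and the right side
yields $R$.
\end{IEEEproof}

\begin{theorem}
\label{thm:Nt}
For all $n \geq 2$ and $t \geq 1$, with $q = 2^t$,
\[
  N_t(n) = \sum_{m=2}^{q} (-1)^{q-m} \binom{n}{q-m} (m-1)\, m^{n-1} .
\]
The maximum is attained whenever the two centers differ by an adjacent
transposition.
\end{theorem}
\begin{IEEEproof}
The sum equals $2R$. Given $\pi \neq \rho$, choose $x, y$ with $x <_\pi y$
and $y <_\rho x$. By Lemma~\ref{lem:R}, $R$ elements of $\Bout_t(\pi)$ have
$y$ before $x$, and $R$ elements of $\Bout_t(\rho)$ have $x$ before $y$.
Every common element is among these $2R$ distinct sequences, so
$N_t(n) \leq 2R$.

Suppose now that $x, y$ are adjacent in $\pi$ and that $\rho$ is obtained by
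swapping them. Each of the $2R$ sequences is of the form $\pi^w$ or $\rho^w$
for some $w \colon [n] \to [q]$ with $w(x) \neq w(y)$. For such $w$ the tie
between $x$ and $y$ never has to be broken, so $\pi^w = \rho^w$. Hence all
$2R$ sequences lie in both balls.
\end{IEEEproof}
\vspace{1mm}

For $t = 1$ this is Theorem~\ref{thm:N}, and for $t = 2$ it reads
\[
  N_2(n) = 3 \cdot 4^{n-1} - 2n \cdot 3^{n-1} + \binom{n}{2} 2^{n-1} .
\]
Since $N_t(n) = 2R$, the majority rule of Corollary~\ref{cor:majority}
recovers $\pi$ from any $N_t(n)+1$ distinct elements of $\Bout_t(\pi)$,
provided that the ball has that many.

\section{Mirror-TDRL Permutations}

In the mirror model \cite{baril}, the second copy of $\pi$ is written
backwards. With $\alpha^\rev$ denoting the reversal of a sequence $\alpha$,
the ball of radius one becomes
\[
  \Mout(\pi) \coloneqq
  \big\{ \pi[A]\,\pi[\bar{A}]^\rev : A \subseteq [n] \big\} .
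\]
Define $\Minn(\pi)$ and $N_{\mathrm{M}}(n)$ from these balls as before. The
two arguments below are essentially those of \cite{kbc}, put in the present
notation.

\subsection{Counting Mirror-TDRL Operations}

\begin{theorem}[{\cite[Thm~8]{kbc}}]
\label{thm:SM}
For every $\pi \in \Pi(n)$,
$|\Mout(\pi)| = |\Minn(\pi)| = 2^{n-1}$.
\end{theorem}
\begin{IEEEproof}
The two copies of $\pi_n$ are neighbors, so it does not matter which one
survives. The outputs are thus the sequences $\alpha\,\pi_n\,\beta^\rev$,
where $\alpha, \beta$ are complementary subsequences of
$(\pi_1,\ldots,\pi_{n-1})$. These $2^{n-1}$ sequences are distinct, because
$\alpha$ is the part before $\pi_n$. The size of $\Minn(\pi)$ follows by
double counting, as in Theorem~\ref{thm:S}.
\end{IEEEproof}

\subsection{The Reconstruction Problem}

\begin{theorem}[{\cite[Thm~10]{kbc}}]
$N_{\mathrm{M}}(n) = 2^{n-1}$ for all $n \geq 2$.
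\end{theorem}
\begin{IEEEproof}
In the description just given, $\pi_{n-1}$ ends either $\alpha$ or $\beta$.
So $\Mout(\pi)$ consists of the sequences $\gamma\,u\,v\,\delta^\rev$, where
$\{u,v\} = \{\pi_{n-1},\pi_n\}$ and $\gamma, \delta$ are complementary
subsequences of $(\pi_1,\ldots,\pi_{n-2})$. This set does not change when the
last two symbols of $\pi$ are swapped. Two different centers can therefore
have the same ball, and Theorem~\ref{thm:SM} gives the claim.
\end{IEEEproof}

\end{document}
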